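\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cm}{c_{\max}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{On Budgeted Influence Maximization\\ with an Unknown Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Budgeted influence maximization (BIM) asks for a seed set of largest influence spread whose cost fits a budget. Nguyen and Zheng gave a $(1-1/\sqrt e)\approx0.393$ approximation, assuming that the budget is known and that each single node is affordable. We keep the second assumption, drop the first, and raise the ratio. We construct two rankings of the nodes such that, for every budget, the affordable prefix of a randomly chosen one has expected spread at least $0.53$ times the optimum. No deterministic policy can guarantee more than $1/2$. The rankings take polynomial time to compute when costs lie within a constant factor of each other. For arbitrary costs we give a deterministic polynomial-time policy with ratio $1/2-\varepsilon$, which is optimal up to $\varepsilon$. The best published ratio we know of for an unknown budget, deterministic or randomized, is about $0.358$. Both results hold for all monotone submodular objectives.
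\end{abstract}

\section{Introduction}
A viral marketing campaign pays a few members of a social network to adopt a product and relies on them to influence the rest. Prices differ from person to person, so seed selection is a knapsack problem. Nguyen and Zheng~\cite{NZ} studied it under the name budgeted influence maximization (BIM). Their main theorem is that the better of the cost-benefit greedy set and the best single node is a $(1-1/\sqrt e)$-approximation.

That final comparison needs the budget. In practice a list of seeds may be drawn up before the funds are fixed, or reused by campaigns of different sizes, and a seed that has been paid cannot be returned. We therefore ask for one policy that is good for every budget at once. As in~\cite{NZ}, we assume that no single node costs more than the budget.

Our contributions are as follows.
\begin{itemize}
\item We give a randomized policy with ratio $0.53$ (Theorem~\ref{thm:rand}), above the limit of $1/2$ for deterministic policies. It fixes its order in advance and stops at the first node it cannot afford. It runs in polynomial time when the ratio of the largest to the smallest cost is bounded.
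\item For arbitrary costs, we give a deterministic polynomial-time policy with ratio $1/2-\varepsilon$ (Theorem~\ref{thm:det}). This determines the deterministic polynomial-time approximation threshold.
\end{itemize}
Both ratios exceed the worst-case ratio of the algorithm of~\cite{NZ}, even though that algorithm is told the budget.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the problem. Sections~\ref{sec:rand} and~\ref{sec:det} present the two policies, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
Kempe \emph{et al.}~\cite{KKT} showed that influence spread is monotone and submodular. The algorithm of~\cite{NZ} comes from Khuller \emph{et al.}~\cite{KMN}. Tang \emph{et al.}~\cite{Tang} repaired a gap in its analysis and proved the ratio $0.405$. After further work~\cite{FNS,KSS}, Baliga \emph{et al.}~\cite{BXB} found its exact ratio, about $0.42944$. With a known budget, Sviridenko's partial enumeration~\cite{Svi} attains $1-1/e$, which is optimal unless $\mathrm P=\mathrm{NP}$~\cite{Feige}. All these algorithms use the budget.

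Disser \emph{et al.}~\cite{DKMS} showed that with an unknown budget the optimal deterministic ratio for additive objectives is $1/2$. For submodular objectives, Kawase \emph{et al.}~\cite{KSF} obtained about $0.06$ deterministically and $(1-1/e)/2$ with randomization. Klimm and Knaack~\cite{KK} reached Wolsey's constant~\cite{Wol}, about $0.358$. These three papers allow nodes that cost more than the budget. Under our assumption, M\"unch \emph{et al.}~\cite{MRV} obtained Wolsey's constant with a fixed order.

We borrow several ideas. Enumerating large elements and completing greedily is from~\cite{KMN,Svi}. Moving a valuable element ahead of a denser prefix is the swap idea of~\cite{DKMS,KK}. Decreasing thresholds are from~\cite{BV}, and orders with dense prefixes are used in incremental maximization~\cite{BDG}. Setting aside the costliest optimal elements in the analysis follows~\cite{YZA,FNS}.

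\section{The BIM Problem with an Unknown Budget}\label{sec:prob}
\subsection{Problem Formulation}
Let $V$ be the $n$ nodes of a network, with costs $c(u)>0$ ranging from $c_{\min}$ to $\cm$. Let $\sigma(S)$ be the expected spread of $S$ under the Independent Cascade model. We use only that $\sigma$ is monotone, submodular and not identically zero, with $\sigma(\emptyset)=0$. Table~\ref{tab} lists the notation.

A \emph{policy} knows $\sigma$ and $c$ but not the budget $b\ge\cm$. It offers nodes one at a time. A node that fits in the remaining budget is bought irrevocably, and any other node is refused. A policy has \emph{ratio} $\rho$ if its expected spread is at least $\rho\,\OPT(b)$ for every fixed $b\ge\cm$. A \emph{ranking} is a policy that follows a fixed order and stops at the first refusal.

\begin{table}[h]
\caption{Notations}\label{tab}\centering
\begin{tabular}{c|l}\hline
$c(S)$ & total cost of $S$\\\hline
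$\OPT(b)$ & $\max\{\sigma(S):c(S)\le b\}$\\\hline
$\sigma(A\mid S)$ & the gain $\sigma(A\cup S)-\sigma(S)$\\\hline
$\sigma(u\mid S)/c(u)$ & density of the node $u$ at $S$\\\hline
$\sigma(S)/c(S)$ & density of the set $S$\\\hline
$\alpha$, $\ x^+$ & $1-1/e$, $\ \max\{x,0\}$\\\hline
\end{tabular}
\end{table}

As in~\cite{NZ}, $\sigma$ is a subroutine. It can be replaced by its average over $O(n^2/\varepsilon^2)$ sampled live-edge graphs~\cite{KKT}. That average is monotone and submodular. By Chernoff and union bounds, with probability $1-e^{-n}$ it is within a factor $1\pm\varepsilon$ of $\sigma$ on all sets, so ratios change by $O(\varepsilon)$.

\subsection{Basic Tools and the Deterministic Limit}
The \emph{greedy order} of $W\subseteq V$ from $S$ repeatedly appends the remaining node of $W\setminus S$ that is densest at the current set. Suppose $A\setminus S\subseteq W$ has cost at most $\zeta$. By submodularity, appending $u$ multiplies the remaining gap to $\sigma(A)$ by at most $e^{-c(u)/\zeta}$~\cite{Wol,KMN}. So if $X$ is a prefix of cost at least $t$, or the whole order, then
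\begin{equation}\label{eq:greedy}
\sigma(A)-\sigma(S\cup X)\le(\sigma(A)-\sigma(S))^+e^{-t/\zeta}.
\end{equation}

Since $\sum_{u\in A}\sigma(u\mid A\setminus u)\le\sigma(A)$, deleting the node that minimizes $\sigma(u\mid A\setminus u)/c(u)$ does not lower the density of $A$. Repeating this and reversing gives the \emph{dense order} of $A$. Its prefixes have nonincreasing densities.

Partition a set into as few parts of cost at most $\beta$ as possible, assuming that each of its nodes costs at most $\beta$. Any two parts together cost more than $\beta$. Hence there are at most two parts if the total cost is at most $3\beta/2$, and at most three if it is at most $2\beta$. For $\beta=\cm$ we call the parts \emph{bins}. One bin is always affordable.

The instance of~\cite[Theorem 8]{DKMS} carries over to networks.

\begin{prop}\label{prop:lb}
No deterministic policy guarantees a constant ratio above $1/2$, even when $\cm\le2c_{\min}$.
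\end{prop}

\section{Randomized Seed Selection}\label{sec:rand}
A ranking is weakest when the budget falls just short of its second bin. We hedge with a second ranking that reaches a slightly smaller spread as cheaply as possible. In this section costs are scaled so that $\cm=1$, and
\[\omega(t)=\max\{7/6,\ (3+4t)/6,\ t\}.\]

\begin{algorithm}[h]
\caption{Two Rankings}\label{alg:rand}
Let $T$ be an inclusion-minimal maximizer of $\sigma(T)/\omega(c(T))$\;
If $T$ has at most two bins, let $U=T$. Otherwise let $U$ be a union of two of its bins maximizing $\sigma(U)/(c(U)+0.6)$\;
Let $\theta=0.9$ if $c(U)\le3/2$, and $\theta=0.78$ otherwise\;
Let $H$ be a cheapest set with $\sigma(H)\ge\theta\sigma(U)$\;
Ranking I: the bins of $U$ by decreasing spread, then $T\setminus U$, then the greedy order of $V$ from $T$\;
Ranking II: the bins of $H$ by decreasing spread, then the greedy order of $V$ from $H$\;
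Follow Ranking I with probability $2/3$ and Ranking II with probability $1/3$\;
\end{algorithm}

\begin{thm}\label{thm:rand}
Algorithm~\ref{alg:rand} has ratio at least $0.53$.
\end{thm}

\para{Complexity.} The proof shows that $T$ and $H$ cost less than $5/2$. Exhaustive search therefore takes $n^{O(\cm/c_{\min})}$ time and evaluations of $\sigma$. This is polynomial for a bounded cost range, such as the range $[1,3]$ used in the experiments of~\cite{NZ}.

\section{Deterministic Seed Selection in Polynomial Time}\label{sec:det}
With arbitrary costs, an optimal set may contain many cheap nodes, and we can find only an $\alpha$ fraction of their contribution. Our main idea is to play two blocks of the initial seeds against each other. If cheap nodes add little to one block, they add much to the other. We buy first the block that leaves the better fallback.

\subsection{The Opening Set}
Fix $\varepsilon\in(0,1/10)$, and call $u$ \emph{cheap} if $c(u)\le\varepsilon\cm$. The \emph{rate} of $A$ is $\sigma(A)/\max\{c(A),\cm\}$. To \emph{trim} $A$, keep the shortest prefix of its dense order that costs at least $\cm$, or all of $A$ if there is none. Trimming does not lower the rate.

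We maintain a trimmed set $T$, initially a node of largest spread. Let $w$ be its last node and $P=T\setminus w$, so $c(P)<\cm$. A \emph{candidate} is a set $B\cup Y\cup X$ such that $B\in\{\emptyset,P,T\}$, $|Y|\le4/\varepsilon+1$, and $X$ is a prefix of the greedy order of the cheap nodes from $B\cup Y$. While some candidate has more than $1+\varepsilon^2$ times the rate of $T$, we trim it and make it the new $T$.

At the end we scale spreads and costs so that $\sigma(T)=1=\max\{c(T),\cm\}$. Then $1/2<\cm\le1$, every prefix of $T$ has spread at least its cost, and
\begin{equation}\label{eq:cand}
\sigma(A)\le(1+\varepsilon^2)\max\{c(A),\cm\}\quad\text{for every candidate }A.
\end{equation}

\subsection{Half-Price Phases}
After $T$, we buy in phases with prices $\lambda_1,\lambda_1/2,\lambda_1/4,\dots$, where $\lambda_1=(1+4\varepsilon)/2$. A node is \emph{available} if it has been neither bought nor refused. In a phase with price $\lambda$ that starts from the set $G$, the \emph{profit} of $u$ is $\sigma(u\mid G)-\lambda c(u)$. The phase has two steps.
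\begin{enumerate}
\item Offer the available nodes of positive profit, by decreasing profit, until one is bought. This node, if any, is the \emph{leader}.
\item While some available node has density above $\lambda$ at the current set, offer it.
\end{enumerate}
The phases end when no available node has positive gain. Let $x$ be the first node offered in the first phase, if there is one. It has the largest profit at $T$.

\subsection{Plans for Small Budgets}
Let $(Q,u)$ be $(P,w)$ or $(T,x)$. Put
\[F_1=\sigma(Q),\quad C_1=c(Q),\qquad F_2=\sigma(u\mid Q),\quad C_2=c(u).\]
\emph{Plan 1} buys $Q$ and then offers $u$. \emph{Plan 2} buys $u$ and then offers $Q$ in dense order. After a refusal, either plan offers the cheap nodes in greedy order from its current set, and stops at the next refusal. Let $W_i(b)$ be the spread of Plan $i$ at budget $b$. Its \emph{score} is
\[s_i=\varepsilon+\inf\{2W_i(b)-b:\ \max\{\cm,C_i\}\le b<C_1+C_2\}.\]
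Each pair has one more plan.

\emph{Plan 3, for $(P,w)$.} Among candidates $P\cup A$ with $c(A)\le1/2+\varepsilon$, choose one maximizing $\Gamma=\sigma(A\mid P)$. The plan buys $P$ and offers $w$. If $w$ is refused, it offers the nodes of $A$ and stops. Let $m=\max_y\sigma(y\mid P)$. The score is
\[s_3=\min\{2F_1-C_1-1/2,\ 2.7F_1-1\}\]
if $m\le F_1+0.4\Gamma+2\varepsilon$, and $-\infty$ otherwise.

\emph{Plan 4, for $(T,x)$.} Let $\delta=(1-\max_y\sigma(y\mid T))^+$. The plan buys $T$ and offers $x$. If $x$ is refused, it does the following and stops.
\begin{enumerate}
\item[(a)] Finish the first phase.
\item[(b)] While some available node has density above $0.3$, offer it.
\item[(c)] Offer available nodes of gain above $0.7\delta$ until one is bought or none is left.
\item[(d)] Repeatedly offer the densest available node.
\end{enumerate}
Its score is $s_4=1.4\delta$ if $\delta<1/8$, and $+\infty$ otherwise.

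\begin{algorithm}[h]
\caption{The Deterministic Policy}\label{alg:det}
Compute $T$, $x$ and all scores\;
Unless Plan 2 for $(T,x)$ is used, ``buy $T$'' means: buy it outright if $c(T)\le\cm$, and otherwise run the highest-scoring of Plans 1, 2, 3 for $(P,w)$\;
If $x$ exists, run the highest-scoring of Plans 1, 2, 4 for $(T,x)$. Otherwise buy $T$\;
A plan that meets a refusal ends the policy after its fallback. If there was no refusal, continue the phases from $T$, with $x$ (if it exists) as the first leader\;
\end{algorithm}

\begin{thm}\label{thm:det}
Algorithm~\ref{alg:det} has ratio at least $1/2-O(\varepsilon)$, with an absolute implied constant. Hence for every fixed $\varepsilon>0$ and arbitrary costs, ratio $1/2-\varepsilon$ is attainable deterministically in polynomial time.
\end{thm}

\para{Complexity.} The initial rate is within a factor $n$ of the largest, so $T$ changes $O(\varepsilon^{-2}\log n)$ times. Each round inspects $n^{O(1/\varepsilon)}$ candidates. Each $W_i$ is a step function with $O(n^2)$ pieces, so the scores are easy to compute. Empty phases can be skipped, and the others use $O(n^2)$ evaluations in all. The total is $n^{O(1/\varepsilon)}$.

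\section{Conclusion}\label{sec:con}
When each node is affordable, BIM can be approximated without knowing the budget within $1/2-\varepsilon$ in deterministic polynomial time, and within $0.53$ by a random ranking. These are worst-case results with large exponents in the running time, and we report no experiments. We do not know the optimal randomized ratio, whether $0.53$ is attainable in polynomial time for arbitrary costs, or whether our two theorems extend to budgets below $\cm$.

\appendix
Throughout, $O$ is an optimal set for the budget $b$, and $v=\sigma(O)$.

\para{Proof of Proposition~\ref{prop:lb}} (adapted from~\cite{DKMS}).
Let $\phi_1=1$, $\phi_2=2$ and $\phi_i=\phi_{i-1}+\phi_{i-2}$. Take $k\ge3$ disjoint directed cycles with all edge probabilities $1$. Cycle $i$ has $k+i$ nodes, each of cost $\phi_k+\phi_i$. Suppose the first node offered is in cycle $i$. If $i\ge3$, take $b=2\phi_k+\phi_i$. Nothing else fits, while cycles $i-1$ and $i-2$ give $v\ge2k+2i-3$. If $i\le2$, take $b=2\phi_k$. Again nothing else fits, while $v\ge2k$. In both cases the ratio is at most $1/2+O(1/k)$. \hfill$\square$

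\para{Proof of Theorem~\ref{thm:rand}.}
Let $w$ be last in the dense order of $T$. If $c(T\setminus w)\ge3/2$, then $T\setminus w$ would also be a maximizer. So $c(T\setminus w)<3/2$, and $T$ costs less than $5/2$ and has at most three bins. Scale $\sigma$ so that $\sigma(T)=\omega(c(T))$. Then $v\le\omega(b)$ for every $b$.

Define $\psi(a)=a$ on $(0,1/2]$ and $\psi(a)=1-ae^{1/a-2}$ on $[1/2,1]$. This function is nondecreasing, and
\[\psi(7/12)>0.56,\qquad\psi(3/5)>0.57,\qquad\psi(7/11)>0.585.\]

\begin{lem}\label{lem:outer}
Let a ranking begin with $S$ and continue in greedy order. Suppose $C\ge\max\{1,c(S)\}$ and $\sigma(S)\ge a(C+1)$, where $0<a\le1$. Then its spread is at least $\psi(a)v$ whenever $b\ge c(S)$.
\end{lem}
\begin{IEEEproof}
Differentiation gives $\max_{0\le y\le1}(1-ay)e^{y-1}=1-\psi(a)$. In particular $\psi(a)\le a$. If $b\le C+1$, then $v\le\omega(C+1)=C+1$, and $S$ suffices. Otherwise put $y=(C+1)/b$. The ranking buys everything or spends at least $b-1-C$ greedily. As $v\le b$, inequality~\eqref{eq:greedy} bounds its loss by $(1-ay)e^{y-1}v$.
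\end{IEEEproof}

Put $t=\max\{1,c(U)\}\le2$ and $L=\max\{1,c(T)\}$. We claim the following lower bounds.
\[
\begin{array}{l|cccc}
&\sigma(U)/\omega(t)&\sigma(U)/\sigma(T)&\sigma(U)/(t+1)&\sigma(T)/(L+1)\\\hline
U=T,\ t\le3/2&1&1&7/12&7/12\\
U=T,\ t>3/2&1&1&3/5&3/5\\
U\ne T,\ t\le3/2&6/7&0.55&1/2&3/5\\
U\ne T,\ t>3/2&0.896&0.61&0.55&7/11
\end{array}
\]
The first two rows follow from $\sigma(T)=\omega(L)$. In the other two, $T$ has three bins. Each pair of bins costs more than $1$, and the three pair costs sum to $2L$. Hence $t+2<2L\le2t+2$ and $\sigma(T)=L$, which gives the last column. By submodularity the three pair spreads sum to at least $2L$, so
\[\sigma(U)\ge\frac{2L(t+0.6)}{2L+1.8}.\]
Using $2L\le2t+2$ gives $\sigma(U)/L\ge(2t+1.2)/(2t+3.8)$, and thus the second column. Using $2L>t+2$ gives $\sigma(U)\ge\ell(t):=(t+0.6)(t+2)/(t+3.8)$. The function $\ell$ is convex with $\ell(1)=1$ and $\ell'(1)=3/4$, so $\ell(t)\ge(1+3t)/4$. Also $\ell(t)/t$ decreases on $[1,2]$ to $\ell(2)/2>0.896$. These two facts give the first and third columns.

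Since $c(H)\le c(U)$, the set $H$ has at most $k$ bins, where $k=2$ if $t\le3/2$ and $k=3$ otherwise. Ranking I always obtains at least $\sigma(U)/2$, and Ranking II at least $\theta\sigma(U)/k$. Let $E$ be the expected spread.
\begin{itemize}
\item \textbf{Case 1:} $b<c(U)$ and $v<\theta\sigma(U)$. Then $E/v\ge1/(3\theta)+1/(3k)>0.537$.
\item \textbf{Case 2:} $b<c(U)$ and $v\ge\theta\sigma(U)$. Then $c(H)\le c(O)\le b$, so $E\ge(1+\theta)\sigma(U)/3$. As $v\le\omega(t)$, the first column gives $E/v>0.531$.
\item \textbf{Case 3:} $c(U)\le b<c(T)$. Then $E\ge(2+\theta)\sigma(U)/3$. As $v\le\sigma(T)$, the second column gives $E/v>0.531$.
\item \textbf{Case 4:} $b\ge c(T)$. Let $a_3,a_4$ be the entries in the last two columns. Lemma~\ref{lem:outer} gives $3E/v\ge2\psi(a_4)+\psi(\theta a_3)$. In the four rows this is at least $1.12+0.5$, $1.14+0.468$, $1.14+0.45$ and $1.17+0.429$. Each is at least $1.59$.\hfill$\square$
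\end{itemize}

\para{Proof of Theorem~\ref{thm:det}.}
We use the scaling of Section~\ref{sec:det}. Write $a\lesssim a'$ for $a\le a'+O(\varepsilon)$, with an absolute constant. Both $P$ and $w$ are affordable on their own, so $v\ge1/2$. It therefore suffices to show that the final spread $F$ satisfies $v\lesssim2F$. We first establish seven lemmas.

By~\eqref{eq:cand}, every node $y$ has $\sigma(y)\lesssim1$ and $\sigma(y\mid T)\le c(y)+2\varepsilon^2$.

\begin{lem}\label{lem:vis}
(i) Let $B$ be $\emptyset$, $P$, $T$ or a single node. Let $c(A)\le2$ and $0\le t\le2$. Let $Z$ be the set of cheap nodes of $A$, and $\zeta=c(Z)$. Then
\[\sigma(B\cup A)-\sigma(Z\mid B)e^{-t/\zeta}\lesssim\max\{\cm,\ c(B)+c(A)-\zeta+t\},\]
where the subtracted term is $0$ if $Z=\emptyset$.

(ii) Every set $A$ has $\sigma(A\mid T)\le2\lambda_1c(A)+\varepsilon$.
\end{lem}
\begin{IEEEproof}
(i) Nodes that are not cheap cost more than $\varepsilon/2$, so $|A\setminus Z|\le4/\varepsilon$. Extend $B\cup(A\setminus Z)$ by the shortest cheap greedy prefix of cost at least $t$, or by all cheap nodes if there is none. The result is a candidate, and the prefix costs at most $t+\varepsilon$. Apply~\eqref{eq:greedy} and~\eqref{eq:cand}.

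(ii) A node $y$ that is not cheap has $\sigma(y\mid T)\le c(y)+2\varepsilon^2\le(1+4\varepsilon)c(y)$. Let $X$ be the part of the cheap greedy order from $T$ in which densities exceed $1+4\varepsilon$. By~\eqref{eq:cand},
\[(1+4\varepsilon)c(X)\le\sigma(X\mid T)\le c(X)+\varepsilon^2(1+c(X)).\]
Hence $c(X)\le\varepsilon/3$ and $\sigma(X\mid T)\le\varepsilon$. At $T\cup X$ every node has density at most $1+4\varepsilon=2\lambda_1$, and the claim follows.
\end{IEEEproof}

For $\cm\le b\le2$, let $Z$ be the set of cheap nodes of $O$, with $z=\sigma(Z)$ and $\zeta=c(Z)$. Put
\[h=v-b-\kappa\varepsilon,\qquad q(R)=1-e^{-\min\{1,R/\zeta\}},\]
where $\kappa$ is an absolute constant large enough to absorb the errors in the next lemma.

\begin{lem}\label{lem:h}
If $h>0$, then $Z\ne\emptyset$ and
\begin{equation}\label{eq:h}
eh\le z,\qquad(e-1)h\le zq(1),\qquad(e-1)h\le\cm-\varepsilon.
\end{equation}
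Moreover, for $B\in\{P,\{w\}\}$ and $(\zeta-c(B))^+\le t\le2$,
\begin{equation}\label{eq:hB}
h\le\sigma(Z\mid B)e^{-t/\zeta}+c(B)+t-\zeta.
\end{equation}
\end{lem}
\begin{IEEEproof}
Lemma~\ref{lem:vis}(i) with $A=O$ gives~\eqref{eq:hB}. With $B=\emptyset$ and $t=\zeta$ it gives $v-b\lesssim z/e$. Now let $R\in[\cm,1]$. The same lemma with $A=Z$ and $t=\min\{R,\zeta\}$ gives $zq(R)\lesssim R$. We claim that $v-b\lesssim zq(R)/(e-1)$. Taking $R=1$ and $R=\cm$ then proves~\eqref{eq:h}.

If $\zeta\le R$, the claim reads $v-b\lesssim z/e$. If $\zeta>R$, take $A=O$ and $t=R$. Since $1/(e^y-1)-1/y$ increases for $y>0$,
\[v-b\lesssim\frac{zq(R)}{e^{R/\zeta}-1}-(\zeta-R)\le\frac{zq(R)}{e-1}+\Big(\frac{zq(R)}R-1\Big)(\zeta-R)\lesssim\frac{zq(R)}{e-1}.\]
\end{IEEEproof}

For either pair $(Q,u)$, put $\gamma_1=\sigma(Q\cup Z)-F_1$ and $\gamma_2=\sigma(Z\cup u)-F_2$. Then $\gamma_1=\sigma(Z\mid Q)$, $\gamma_2\ge\sigma(Z\mid u)$ and $\gamma_i\ge z-F_i$. Submodularity, applied to $Q\cup Z$ and $Z\cup u$, gives
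\begin{equation}\label{eq:gaps}
\gamma_1+\gamma_2\ge z.
\end{equation}

\begin{lem}\label{lem:pair}
Let $Z\ne\emptyset$. Let $b'$ be any budget in the range defining $s_i$, and $r=(b'-C_i-\varepsilon)^+$. Then
\begin{align*}
W_1(b')&\ge F_1+\gamma_1(1-e^{-r/\zeta}),\\
W_2(b')&\ge F_2+\max\big\{\gamma_2(1-e^{-r/\max\{\zeta,\gamma_2\}}),\ \min\{r,\gamma_2-\zeta\}\big\}.
\end{align*}
Consequently, for $R\ge C_{3-i}$,
\begin{equation}\label{eq:score}
s_i\ge2F_i-C_i-R+\min\{R,2g_i\},
\end{equation}
where $g_1=\gamma_1(1-e^{-R/\zeta})\ge\gamma_1q(R)$ and $g_2=\gamma_2q(R)$.
\end{lem}
\begin{IEEEproof}
The fallback buys all cheap nodes or leaves less than $\varepsilon$ unspent. So the bound on $W_1$ is~\eqref{eq:greedy}.

Suppose Plan 2 buys a prefix of $Q$ of cost $p$ before its first refusal. Its spread is then at least $F_2+p$, which suffices if $p\ge\min\{r,\gamma_2\}$. Otherwise~\eqref{eq:greedy} gives
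\[W_2(b')-F_2\ge\gamma_2-(\gamma_2-p)e^{-(r-p)/\zeta}.\]
The first bound follows from $\gamma_2-p\le\gamma_2e^{-p/\gamma_2}$. For the second, put $M=\max\{\gamma_2-r,\zeta\}$ and use $\gamma_2-p\le M+(r-p)\le Me^{(r-p)/\zeta}$.

Let $\varphi_i(r)$ be the exponential lower bound on $W_i-F_i$. It is concave and vanishes at $0$. Since $r\le R$,
\[\varepsilon+2W_i(b')-b'\ge2F_i-C_i+2\varphi_i(r)-r\ge2F_i-C_i+\min\{0,2\varphi_i(R)-R\}.\]
Finally $\varphi_i(R)\ge\min\{R/2,g_i\}$. This is immediate unless $i=2$ and $\gamma_2>\zeta$. In that case $\varphi_2(R)\ge\alpha\min\{R,\gamma_2\}$, while $g_2\le\alpha\gamma_2$.
\end{IEEEproof}

\begin{lem}\label{lem:key}
Let $\cm\le b<c(T)$. For the pair $(P,w)$ we have $\max\{s_1,s_2,s_3\}\ge h$.
\end{lem}
\begin{IEEEproof}
Here $C_1+C_2=F_1+F_2=1$, $F_1\ge C_1$ and $\zeta\le1$. As $s_i\ge2F_i-1$, the claim holds for $h\le0$. Assume $h>0$ and $s_1,s_2<h$. We show that $s_3\ge h$.

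First suppose $h>1/2$. For $b'$ in the range of $s_1$, put $\beta=b'-\varepsilon$. By~\eqref{eq:h}, $(e-1)h\le\beta\le1$. Lemma~\ref{lem:pair} and $\gamma_1\ge eh-F_1$ give
\[W_1(b')\ge eh-(eh-C_1)e^{C_1-\beta}\ge eh-e^{eh-1-\beta}.\]
So $s_1-h$ is at least the minimum of $(2e-1)h-2e^{eh-1-\beta}-\beta$ over the triangle $h\ge1/2$, $(e-1)h\le\beta\le1$. This function is concave in $(h,\beta)$ and exceeds $0.14$ at all three vertices, a contradiction. Hence $h\le1/2$.

Choose $\{i,j\}=\{1,2\}$ with $C:=C_i\le1/2$. Apply~\eqref{eq:score} to $i$ with $R=1-C$, and to $j$ with $R=C$:
\begin{equation}\label{eq:two}
2F_i-1+\min\{1-C,2g_i\}<h,\qquad 2F_j-1+\min\{C,2g_j\}<h.
\end{equation}
The two minima therefore sum to less than $2h\le1$, which leaves three cases. Put $\xi=C/\zeta$. If $\xi<1$, then~\eqref{eq:hB} with $t=\zeta-C$ gives $\gamma_i\ge he^{1-\xi}$.

\textbf{Case 1:} $2g_i<1-C$ and $2g_j<C$. Then $g_i+g_j<h$. If $\xi\ge1/2$, then~\eqref{eq:h} and~\eqref{eq:gaps} give $g_i+g_j\ge eh(1-e^{-1/2})>h$. If $\xi<1/2$, then $q(1-C)\ge1-e^{\xi-1}$. With $y=e^{-\xi}$,
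\[g_i+g_j\ge eh(1-y)+\gamma_i(y-e^{\xi-1})\ge h\big(e-1-e(y-y^2)\big)\ge h(3e/4-1)>h.\]
Both are contradictions.

\textbf{Case 2:} $2g_i\ge1-C$ and $2g_j<C$. From $\gamma_j\ge eh-F_j$ and~\eqref{eq:two} we get $\gamma_j-g_j\ge2h-1/2$. From $g_j\ge\gamma_j(1-e^{-C})$ we get $g_j\ge C(\gamma_j-g_j)$. Thus $2h>1-C+2g_j\ge1-2C+4hC$. This says $(1-2C)(1-2h)<0$, a contradiction.

\textbf{Case 3:} $2g_i<1-C$ and $2g_j\ge C$. If $j=1$, then~\eqref{eq:two} gives $h>2F_1-C_1\ge C_1\ge1/2$. So $i=1$. Writing $\gamma=\gamma_1$ and $g=g_1=\gamma(1-e^{-(1-C)/\zeta})$, we have
\begin{equation}\label{eq:c3}
C+2g<2h,\qquad 2F_1-1+2g<h.
\end{equation}
If $\xi<1$, then
\[g\ge h(e^{1-\xi}-e^{1-1/\zeta})\ge h(2-\xi-\zeta)\ge h(1-\xi\zeta)=h(1-C).\]
This gives $C+2g\ge2h$, contrary to~\eqref{eq:c3}. So $\zeta\le C$, and hence $g\ge\alpha\gamma$. Taking $t=0$ and $t=\zeta$ in~\eqref{eq:hB}, and combining the first result with~\eqref{eq:c3}, we obtain
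\begin{equation}\label{eq:c4}
h-C\le\gamma-\zeta,\qquad h-C\le\gamma/e,\qquad\zeta<h+\gamma-2g\le h.
\end{equation}

\emph{The excess $h$ is small.} We have $\gamma<h/\alpha$ and $\gamma-g\le\gamma e^{-1/(2h)}$. Also $eh\le z\le F_1+\gamma<(1+h)/2+\gamma-g$. With $y=1/(2h)\ge1$, these give $e-1/2<y+e^{-y}/\alpha$. On $[1,2]$ the right side is at most $2+e^{-2}/\alpha<2.215<e-1/2$. Hence $h<1/4$, and so $g\ge(1-e^{-2})\gamma\ge0.86\gamma$.

\emph{The block $P$ is valuable.} Since $s_2<h$, Lemma~\ref{lem:pair} yields an $r$ with $(\cm-C_2-\varepsilon)^+\le r\le C$ and
\[2F_2-C_2-r+2\min\{r,\gamma_2-\zeta\}<h.\]
Suppose the minimum is $\gamma_2-\zeta$. Adding the second inequality of~\eqref{eq:c3} gives $\gamma_2-\zeta+g<h$. By $\gamma_2\ge eh-\gamma$ and~\eqref{eq:c4}, this implies $(e-2)h<2\gamma-3g\le0$, which is false. So the minimum is $r$, and
\begin{equation}\label{eq:F1}
2F_1>1+C+r-h.
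\end{equation}
In particular $2F_1-C-1/2>1/2-h>h$. By~\eqref{eq:cand}, $m\le C+\cm-F_1+2\varepsilon^2$. With~\eqref{eq:F1} and the lower bound on $r$, this gives $m-F_1\le h-C+2\varepsilon$.

It remains to check that $h-C\le0.4\Gamma$ and $2.7F_1-1\ge1/4$. If $h\le C$, both hold, because $F_1>1/2$. Let $h>C$. Then~\eqref{eq:c4} gives $\gamma>\zeta$ and $\zeta<1/4-0.72\zeta$, so $\zeta<1/6$. A cheap greedy prefix from $P$ shows that
\[\Gamma\ge\gamma(1-e^{-1/(2\zeta)})\ge0.95e(h-C)\ge2.5(h-C).\]
Also $4.6(h-C)\le2g<h+(h-C)$, so $h-C<0.07$. By~\eqref{eq:F1}, $F_1>0.465$, and thus $2.7F_1-1>1/4$.
\end{IEEEproof}

\begin{lem}\label{lem:inner}
If $\cm\le b<c(T)$, the highest-scoring plan for $(P,w)$ has $v\lesssim2F$.
\end{lem}
\begin{IEEEproof}
Its score is at least $h$ by Lemma~\ref{lem:key}. For Plans 1 and 2 this gives $2F\ge b+h-\varepsilon\gtrsim v$.

Consider Plan 3. If $b<C_1+1/2+\varepsilon$, then $2F_1\ge C_1+1/2+h\gtrsim v$. Otherwise $F=F_1+\Gamma$. The candidate built in Lemma~\ref{lem:vis}(i) shows that $\Gamma\ge\alpha\sigma(A'\mid P)$ whenever $c(A')\le1/2$. If $O$ has a node of cost at least $1/2$, the rest of $O$ is such a set, so $v\le F_1+m+\Gamma/\alpha\lesssim2F_1+2\Gamma$. If not, $O$ splits into at most three such sets, so $\Gamma\ge0.21(v-F_1)$. As $v\lesssim1+h\le2.7F_1$, we get $2F\ge1.58F_1+0.42v\gtrsim v$.
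\end{IEEEproof}

The last two lemmas concern runs that buy $T$, so $F\ge1$. If $|O|=1$, then $v\lesssim1$ and we are done. Otherwise let $y_1,y_2$ be the two costliest nodes of $O$, with costs $c_1\ge c_2$. Put
\[D=O\setminus\{y_1,y_2\},\qquad d=b-c_1-c_2\ge c(D),\qquad t=c_1+d,\qquad m_1=\sigma(y_1\mid T).\]
No node of $O\setminus y_1$ is refused while the amount spent is at most $t$. We also have
\begin{equation}\label{eq:pairnodes}
c_2+d\le1\quad\Longrightarrow\quad v\lesssim2+0.6(t-1)^+.
\end{equation}
To see this, let $a=\min_k\sigma(D\mid y_k)$, so that $v\le\sigma(y_1)+\sigma(y_2)+a$. Lemma~\ref{lem:vis}(i) gives $\sigma(y_k)+\alpha a\lesssim\max\{1,c_k+d\}$ for $k=1,2$. Hence
\[v\lesssim1+\sigma(y_1)+(1-\alpha)a\lesssim1+\sigma(y_1)+\frac{\max\{1,t\}-\sigma(y_1)}{e-1},\]
and~\eqref{eq:pairnodes} follows from $\sigma(y_1)\lesssim1$. If $c(T)>t$, then~\eqref{eq:pairnodes} gives $v\lesssim2\le2F$. So in both lemmas we may assume $c(T)\le t$.

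\begin{lem}\label{lem:phase}
Let $p_1$ be the profit of the leader of the first phase, or $0$ if there is none. Suppose $p_1\ge m_1-\lambda_1c_1$. Then the phases reach a spread $F$ with $v\lesssim2F$ by the time the amount spent exceeds $t$, or by their end if it never does.
\end{lem}
\begin{IEEEproof}
If the amount spent never exceeds $t$, all nodes of $O\setminus y_1$ end with zero gain. Then $v\le F+m_1\lesssim2F$.

Otherwise consider the phase in which it first exceeds $t$. Let $\lambda$ be its price, $G$ its starting set, and $p$ its leader's profit ($0$ if none). Put $\pi=\sigma(G)-2\lambda c(G)$. Every purchase in this phase has density above $\lambda$, so $F\ge\sigma(G)+p+\lambda(t-c(G))$. That is,
\begin{equation}\label{eq:phase}
2F\ge\sigma(G)+\pi+2p+2\lambda(c_1+d).
\end{equation}
The node $y_2$ is in $G$ or fits at $G$, so $\sigma(y_2\mid G)\le p+\lambda c_2$. Also $\sigma(D\mid G)\lesssim2\lambda d$, by Lemma~\ref{lem:vis}(ii) in the first phase and by the stopping rule of the previous phase otherwise. Hence
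\[v\lesssim\sigma(G)+m_1+p+\lambda c_2+2\lambda d.\]
By~\eqref{eq:phase} and $c_2\le c_1$, it suffices to show $m_1\lesssim\pi+p+\lambda c_1$.

In the first phase this follows from the hypothesis and $\pi\ge1-2\lambda_1\gtrsim0$. For a later phase, let $G_1$ be the set at the end of the first phase. All purchases between $G_1$ and $G$ have density above $2\lambda$, so $\pi\ge\sigma(G_1)-2\lambda c(G_1)$. We claim that
\[\sigma(G_1)-\tau c(G_1)\gtrsim m_1-\tau c_1/2\qquad(0\le\tau\le\lambda_1).\]
Both sides are affine in $\tau$. At $\tau=0$ we have $\sigma(G_1)\ge1\gtrsim m_1$. At $\tau=\lambda_1$ the left side is at least $1-\lambda_1+p_1\gtrsim(m_1+p_1)/2\ge m_1-\lambda_1c_1/2$. Taking $\tau=2\lambda$ completes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:four}
Suppose Plan 4 buys $T$, the node $x$ is refused, and $s_4\gtrsim h$. Then $v\lesssim2F$.
\end{lem}
\begin{IEEEproof}
Here $b<2$. First let $c(T)+c_1\le b$. Then the hypothesis of Lemma~\ref{lem:phase} holds, and we are done if the first phase spends beyond $t$. If it does not, it leaves all nodes of $O\setminus y_1$ with density at most $\lambda_1$. So $v\le F+p_1+\lambda_1b\lesssim F+p_1+1\le2F$.

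Now let $c(T)+c_1>b$, so that $c_2+d<1$. If steps (a) and (b) spend beyond $t$, then $F\ge1+0.3(t-1)^+$, and~\eqref{eq:pairnodes} applies. Otherwise let $S$ be the set after step (b). Every node of $O\setminus y_1$ outside $S$ is available, fits, and has density at most $0.3$. Note that $\delta_1:=1-m_1\gtrsim\delta$.

Suppose step (c) buys a node, so $F\ge\sigma(S)+0.7\delta\ge1+0.7\delta$. If $\delta<1/8$, then $v\lesssim2+h\lesssim2+1.4\delta\le2F$. If $\delta\ge1/8$, then
\[v\le\sigma(S)+m_1+0.3\lesssim\sigma(S)+1.3-\delta\le\sigma(S)+1+1.4\delta\le2F.\]

Suppose step (c) buys nothing, so $\sigma(y_2\mid S)\le0.7\delta$. Let $\rho\le0.3$ be the largest density of a node of $D$ at the final set, with $\rho=0$ if $D=\emptyset$. If $\rho>0$, that node was refused in step (d), after more than $t$ had been spent. Every purchase between $T$ and that refusal had density at least $\rho$. So $F\ge1+\rho(t-1)$, which also holds if $\rho=0$. Since $c_1\gtrsim m_1$, this gives $F\gtrsim1+\rho d-0.3\delta_1$. Therefore
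\[v\le F+m_1+0.7\delta+\rho d\lesssim F+1-0.3\delta_1+\rho d\lesssim2F.\]
\end{IEEEproof}

We can now prove Theorem~\ref{thm:det}. If $x$ does not exist, Lemma~\ref{lem:inner} covers $b<c(T)$ and Lemma~\ref{lem:phase} covers $b\ge c(T)$. If $x$ exists and $b\ge c(T)+c(x)$, the first leader has the largest profit of all nodes, so Lemma~\ref{lem:phase} applies.

It remains to treat $b<c(T)+c(x)\le2$. We claim that the highest score $s$ for $(T,x)$ satisfies $s\gtrsim h$. This is clear if $h\le0$ or $\delta\ge1/8$, so assume otherwise. Some node has gain at least $1-\delta$ at $T$ and cost at most $1$. By the choice of $x$,
\[2\sigma(x\mid T)-c(x)\ge2(1-\delta-\lambda_1)\gtrsim1-2\delta.\]
Now~\eqref{eq:score} with $R=1$ gives
\[s_1\ge\min\{1,2g_1\},\qquad s_2\gtrsim\min\{1,2g_2\}-2\delta.\]
If either minimum equals $1$, then $s\gtrsim3/4>h$ by~\eqref{eq:h}. Otherwise~\eqref{eq:gaps} and~\eqref{eq:h} give $s\gtrsim g_1+g_2-\delta\ge(e-1)h-\delta$. We also have $s\ge s_4=1.4\delta$. Averaging these two bounds with weights $7/12$ and $5/12$ yields
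\[s\gtrsim\tfrac7{12}(e-1)h>h,\]
which proves the claim.

If Plan 2 is chosen, or Plan 1 is chosen and $b\ge c(T)$, then $2F\ge b+s-\varepsilon\gtrsim v$. If Plan 4 is chosen and $b\ge c(T)$, Lemma~\ref{lem:four} applies. If Plan 1 or Plan 4 is chosen and $b<c(T)$, Lemma~\ref{lem:inner} applies. Thus $v\lesssim2F$ for every $b\ge\cm$.\hfill$\square$

\end{document}
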